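# Phase Retrieval for Finitely-Supported Measures from Lattice Frequencies: The Optimal Order of Pairwise Interference Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Abouserie and Bodmann showed that $O(s)$ intensities determine a complex measure with at most $s$ atoms in $[0,\Lambda]$, up to a unimodular factor. The intensities are squared magnitudes of Fourier samples at the vertices of a graph and of modulated differences along its edges, with the vertices in a sufficiently narrow band. We determine how far this result extends when the vertices must lie on a prescribed lattice $h\mathbb Z$.

Let $\varepsilon=1-h\Lambda\in(0,1)$. For all $s$ and $\varepsilon$, the least number of exact graph intensities that determines every such measure is, up to absolute constant factors,
$$\min\Big\{s^2,\ \frac{s}{\varepsilon}\ln\frac{2}{\varepsilon}\Big\}.$$
The lower bound allows every graph and arbitrarily high lattice frequencies. The matching construction is probabilistic and rests on a count of the sparse supports of exponential sums. For measures on a cube of fixed dimension $D$, the answer is $\min\{s^2,s\varepsilon^{-D}\}$ up to a power of $\ln(2s)$.

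# 1 Introduction

## 1.1 Background

Phase retrieval asks for a signal when only the magnitudes of linear measurements are available. Our signals form the set $S_{[0,\Lambda],s}$ of measures $\mu=\sum_{j=1}^s c_j\delta_{t_j}$ with $c_j\in\mathbb C$ and $t_j\in[0,\Lambda]$. The Fourier transform is $\widehat\mu(\omega)=\sum_j c_je^{-2\pi i\omega t_j}$, and the object to be recovered is $[\mu]=\{\zeta\mu:|\zeta|=1\}$.

Beinert and Plonka [4] used the Prony method to recover such measures from $O(s^2)$ Fourier intensities, under non-degeneracy assumptions and up to further trivial ambiguities. Abouserie [1] and Bodmann and Abouserie [5] reached a linear count by adapting the polarization design of Alexeev, Bandeira, Fickus and Mixon [2]. For a finite simple graph $\Gamma=(V,E)$ with $V\subset\mathbb R$, they measure the $|V|+2|E|$ numbers
$$|\widehat\mu(v)|^2\quad(v\in V),\qquad |\widehat\mu(v)-\widehat\mu(w)|^2,\quad |\widehat\mu(v)-i\widehat\mu(w)|^2\quad(\{v,w\}\in E,\ v<w).\tag{1.1}$$
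We say that $\Gamma$ *gives phase retrieval* if two members of $S_{[0,\Lambda],s}$ with the same data (1.1) always differ by a unimodular factor. By [1, Theorem 2.2.7], a suitable Ramanujan graph with $O(s)$ edges gives phase retrieval when its vertices lie in $[-\Omega,\Omega]$ and $2\Omega\Lambda<1$.

The frequencies are not always ours to choose. The recovery algorithms of [1] use equidistant samples. In crystallography, one of the motivating applications, the periodicity of the object dictates the lattice. We therefore fix $h>0$ and require $V\subset h\mathbb Z$.

If $h\Lambda\ge1$, then $\delta_0$ and $\delta_{1/h}$ have the same samples. The relevant range is thus
$$\varepsilon:=1-h\Lambda\in(0,1).$$
This is the fraction of the period $1/h$ that is known to be empty.

**Definition 1.1.1.** *$M(s,\varepsilon)$ is the minimum of $|V|+2|E|$ over all graphs with $V\subset h\mathbb Z$ that give phase retrieval.*

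The theorem of [1, 5] concerns fine lattices, since $2\Omega\Lambda<1$ forces $h\Lambda<1/(|V|-1)$. Even the weaker hypothesis $\Lambda\Omega<s$ in the abstract of [1] forces $h\Lambda<1/3$.

A linear count for every $\varepsilon$ might nevertheless be expected. Any $2s$ consecutive lattice samples determine $\mu$. By Bodmann and Hammen [6], $8s-4$ intensities of unrestricted linear combinations of these samples determine them up to phase. We show that the graph measurements behave differently. To our knowledge, no superlinear lower bound was known for them. Our results are the following.

1. **The optimal order.** There is an absolute constant $C$ such that, for all $s\in\mathbb N$ and $0<\varepsilon<1$,
$$\frac1{64}\min\Big\{s^2,\frac s\varepsilon\ln\frac2\varepsilon\Big\}\ \le\ M(s,\varepsilon)\ \le\ C\min\Big\{s^2,\frac s\varepsilon\ln\frac2\varepsilon\Big\}$$
(Theorems 2.2.2 and 3.1.3). Thus, as $s\to\infty$, a linear count is possible exactly when $\varepsilon$ stays bounded away from zero. For $\varepsilon\le1/s$ we have $s^2\le M(s,\varepsilon)\le4s^2$.

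2. **A count of sparse supports.** The expander argument of [1, 2] uses only the number of vanishing samples. Combined with the classical root bound, it misses the optimal order by a factor $1/\varepsilon$. We remove this factor by showing that few sets can occur as sparse supports of exponential sums (Theorem 2.1.2).

3. **More beams and more variables.** Interference among a bounded number of samples, with arbitrary coefficients, does not restore a linear count (Proposition 3.2.1). In fixed dimension $D$, the optimal count for graphs is $\min\{s^2,s\varepsilon^{-D}\}$ up to a power of $\ln(2s)$ (Theorem 4.1.2).

All results concern injectivity from exact data. We make no claims about noise or efficient reconstruction.

## 1.2 Outline

Section 1.3 collects the tools. Section 2 counts supports and constructs the graphs. Section 3 proves the lower bounds. Section 4 treats several variables and lists remaining questions.

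## 1.3 Preliminaries

### 1.3.1 Essentials of exponential sums

We identify $h\mathbb Z$ with $\mathbb Z$ and replace $\mu$ by the sequence $F(x)=\widehat\mu(hx)$. Then $S_{[0,\Lambda],r}$ becomes
$$\mathcal E_r=\Big\{F:\mathbb Z\to\mathbb C\ :\ F(x)=\sum_{j=1}^r c_je^{-2\pi i\tau_jx},\ c_j\in\mathbb C,\ \tau_j\in[0,1-\varepsilon]\Big\}.$$
We write $\operatorname{supp}F=\{x\in\mathbb Z:F(x)\ne0\}$. Distinct $\tau_j$ give distinct numbers $e^{-2\pi i\tau_j}$. The Vandermonde determinant therefore shows that $\mu\mapsto F$ is injective, and gives the following fact.

**Lemma 1.3.1.** *A nonzero member of $\mathcal E_r$ does not vanish at $r$ consecutive integers.*

### 1.3.2 Essentials of graphs

Expanding the squares shows that $F$ and $G$ have the same data (1.1) if and only if
$$|F|=|G|\ \text{ on }V,\qquad F(x)\overline{F(y)}=G(x)\overline{G(y)}\ \text{ for }\{x,y\}\in E.\tag{1.2}$$
We need one necessary and one sufficient condition for phase retrieval. The first uses the argument behind the complement property of Balan, Casazza and Edidin [3].

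**Lemma 1.3.2.** *Suppose $\Gamma$ gives phase retrieval. Then $|V|\ge s$. If $P,Q$ are nonzero sequences with disjoint supports and $P\pm Q\in\mathcal E_s$, then an edge joins $\operatorname{supp}P$ to $\operatorname{supp}Q$.*

*Proof.* If $|V|<s$, a nontrivial combination of $s$ fixed exponentials vanishes on $V$, and so has the same data as $0$. If no edge joins the two supports, then $P+Q$ and $P-Q$ satisfy (1.2) without being proportional. □

**Lemma 1.3.3.** *Let $b>0$ and suppose that*

*(i) every nonzero $F\in\mathcal E_{2s}$ satisfies $|V\cap\operatorname{supp}F|\ge b$;*

*(ii) for every nonzero $F\in\mathcal E_s$, every partition of $V\cap\operatorname{supp}F$ into two sets of size at least $b/3$ is crossed by an edge.*

*Then $\Gamma$ gives phase retrieval.*

*Proof.* Let $F,G\in\mathcal E_s$ satisfy (1.2). If $F=0$, then $G=0$ by (i). Otherwise let $T=V\cap\operatorname{supp}F=V\cap\operatorname{supp}G$, so that $|T|\ge b$. The sets $T_\zeta=\{x\in T:G(x)=\zeta F(x)\}$ with $|\zeta|=1$ partition $T$. By (1.2), no edge joins two of them.

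Suppose $G\ne\zeta F$ for all unimodular $\zeta$. Applying (i) to $G-\zeta F$ gives $|T\setminus T_\zeta|\ge b$. If some $|T_\zeta|\ge b/3$, this contradicts (ii). Otherwise, take a union of the sets $T_\zeta$, adding one at a time until its size first reaches $b/3$. This union has size less than $2b/3$, which again contradicts (ii). □

### 1.3.3 Essentials of polynomial systems

We use the following form of Bézout's theorem.

**Theorem 1.3.4** (Multihomogeneous Bézout bound, see [11])**.** *Consider $n_1+\dots+n_m$ polynomial equations on $\mathbb C^{n_1}\times\dots\times\mathbb C^{n_m}$. Suppose the $i$-th equation has degree at most $d_{ij}$ in the $j$-th group of variables. Then the number of isolated solutions is at most the coefficient of $\alpha_1^{n_1}\cdots\alpha_m^{n_m}$ in $\prod_i\sum_jd_{ij}\alpha_j$.*

The next estimate is a standard count of zero patterns; compare Heintz [9] and Rónyai, Babai and Ganapathy [14].

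**Lemma 1.3.5.** *The points of an irreducible variety $X\subset\mathbb C^n$ of dimension $k$ have at most $\deg X\cdot\sum_{j=0}^k\binom nj$ different supports.*

*Proof.* We show by induction on $m$ that the first $m$ coordinates have at most $\deg X\sum_{j\le k}\binom mj$ zero patterns on $X$. This is clear if $m=0$ or $k=0$. The induction step is immediate if the coordinate $y_m$ vanishes identically on $X$.

Otherwise, the components of $X\cap\{y_m=0\}$, if any, have dimension $k-1$ and degrees summing to at most $\deg X$. Hence at most $\deg X\sum_{j\le k-1}\binom{m-1}j$ patterns have $y_m=0$. At most $\deg X\sum_{j\le k}\binom{m-1}j$ patterns have $y_m\neq0$. Pascal's rule completes the step. □

We also use $\sum_{j=0}^k\binom nj\le(en/k)^k$ for $1\le k\le n$.

# 2 Injectivity

## 2.1 Estimates for the supports of exponential sums

Throughout this section, $I=\{0,\dots,n-1\}$. The first lemma follows from a classical root count in Pólya and Szegő [12, Part III, Problem 206.2]. We include the argument.

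**Lemma 2.1.1.** *Every nonzero $F\in\mathcal E_r$ satisfies $|I\cap\operatorname{supp}F|\ge\varepsilon n-r$.*

*Proof.* Extend $F$ to an entire function by its defining formula. Choose $\alpha\in(-\frac12,0)$ and $\beta\in(n-1,n-\frac12)$ such that $F$ has no zero with real part $\alpha$ or $\beta$. We apply the argument principle to the rectangle $\alpha\le\operatorname{Re}z\le\beta$, $|\operatorname{Im}z|\le Y$.

On a vertical side, at least one of $\operatorname{Re}F$ and $\operatorname{Im}F$ is a nontrivial real combination of at most $r$ real exponentials. By Rolle's theorem it has at most $r-1$ zeros. So the argument of $F$ changes by at most $r\pi$ along that side.

As $Y\to\infty$, the terms with the largest and smallest $\tau_j$ dominate on the two horizontal sides. These sides together contribute $2\pi(\tau_{\max}-\tau_{\min})(\beta-\alpha)+o(1)$. The strip therefore contains at most $r+(1-\varepsilon)n$ zeros. □

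**Remark.** This estimate is useful only when $n$ is at least of order $s/\varepsilon$. One could take $V=I$ and join every two disjoint sets of size of order $s$. For small $\varepsilon\ge1/s$, Lemma 3.1.2 below shows that this takes on the order of $s\varepsilon^{-2}\ln(1/\varepsilon)$ edges. To do better, we must use the fact that most sets are not supports.

The idea of the next theorem is that a sparse exponential sum has a block of $2r$ consecutive values of which few are nonzero. By the Prony method, these few values determine the whole sequence. We keep the Prony polynomial as a separate unknown. All equations then have degree at most one in each group of variables, which avoids a loss of $\ln r$ in the exponent.

**Theorem 2.1.2.** *Let $r\ge1$, $\ell\ge2$ and $1\le k\le 2r$ be integers, and let $n=2r\ell$. Consider all sequences $F(x)=\sum_{j=1}^qc_jz_j^x$ with $1\le q\le r$, nonzero $c_j\in\mathbb C$, and distinct nonzero $z_j\in\mathbb C$. Among the sets $I\cap\operatorname{supp}F$, at most*
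$$(en/k)^{5k}$$
*have size at most $k\ell$.*

*Proof.* **Step 1: a sparse block.** Split $I$ into $\ell$ consecutive blocks of length $2r$. If $|I\cap\operatorname{supp}F|\le k\ell$, there are a block $W=\{a,\dots,a+2r-1\}$ and a $k$-set $A\subset W$ such that $F$ vanishes on $W\setminus A$. The number of triples $(q,W,A)$ is
$$r\ell\binom{2r}k\le\binom nk^2 .$$
Fix a triple that occurs.

**Step 2: a parametrization.** Introduce variables $(y_x)_{x\in I}$, and set $y_x=0$ for $x\in W\setminus A$. With $N=n-2r$, we have three groups of unknowns:
$$f=(y_x)_{x\in A}\in\mathbb C^k,\qquad p=(p_0,\dots,p_{q-1})\in\mathbb C^q,\qquad g=(y_x)_{x\in I\setminus W}\in\mathbb C^N.$$
Put $R_x=y_{x+q}+\sum_{l=0}^{q-1}p_ly_{x+l}$, and consider the equations
$$R_x=0\quad(a\le x<a+q),\tag{2.1}$$
$$R_x=0\quad(0\le x<a),\qquad R_{x-q}=0\quad(a+2r\le x<n).\tag{2.2}$$
The $q$ equations (2.1) involve only $f$ and $p$. There are $N$ equations in (2.2).

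Let $U\subset\mathbb C^k$ be the Zariski open set of those $f$ for which the Hankel matrix $(y_{a+i+l})_{i,l=0}^{q-1}$ is invertible and the resulting solution $p$ of (2.1) has $p_0\ne0$. For $f\in U$, the equations (2.2) determine $g$ recursively, moving outward from $W$. The steps to the left require division by $p_0$. Thus (2.1) and (2.2) have a unique solution for each $f\in U$, and its $y$-part defines a regular map $\phi:U\to\mathbb C^I$.

Now let $F$ belong to our triple. Its Hankel matrix is $Z\operatorname{diag}(c_jz_j^a)Z^T$, where $Z=(z_j^i)$ is a $q\times q$ Vandermonde matrix. It is therefore invertible. The non-leading coefficients of $\prod_j(z-z_j)$, together with $y=F|_I$, solve (2.1) and (2.2), and they satisfy $p_0\ne0$. Hence
$$F|_A\in U\qquad\text{and}\qquad F|_I=\phi(F|_A).$$

Let $X$ be the Zariski closure of $\phi(U)$. The set $\phi(U)$ is a graph over $U$. So $X$ is irreducible of dimension $k$, and $X\setminus\phi(U)$ has smaller dimension.

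**Step 3: the degree.** A general affine subspace of codimension $k$ meets $X$ in exactly $\deg X$ points, all in $\phi(U)$. Add its $k$ equations to (2.1) and (2.2). The resulting square system has exactly $\deg X$ solutions in the open set $\{f\in U\}$, and these solutions are therefore isolated.

Each equation has degree at most one in each of $f$, $p$ and $g$, and (2.1) does not involve $g$. By Theorem 1.3.4, $\deg X$ is at most the coefficient of $\alpha^k\beta^q\gamma^N$ in
$$(\alpha+\beta)^q(\alpha+\beta+\gamma)^{N+k}.$$
Since $N+k\le n$ and $q+k\le 3r\le n$, we obtain
$$\deg X\le\binom{N+k}{k}\binom{q+k}k\le\binom nk^2 .$$

By Lemma 1.3.5, each triple accounts for at most $(en/k)^{3k}$ supports. There are at most $(en/k)^{2k}$ triples. □

For the rest of the paper, fix
$$\ell=\lceil1/\varepsilon\rceil,\qquad L=\ln(2e\ell^2),\qquad\lambda=L/\ell,\qquad\theta=\min\{1,72\lambda\}.$$
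We have $2\le\ell\le2/\varepsilon$ and $L<2\ell$. It follows that
$$3<L\le5\ln(2/\varepsilon),\qquad\theta\ge\lambda/2,\qquad\theta\ell\le72L.\tag{2.3}$$
For $r\in\mathbb N$, take $n=2r\ell$, and let $\mathcal S_r$ be the family of sets $I\cap\operatorname{supp}F$ with $0\ne F\in\mathcal E_r$.

**Corollary 2.1.3.** *Every $S\in\mathcal S_r$ has $|S|\ge r$, and*
$$\sum_{S\in\mathcal S_r}e^{-9\lambda|S|}<\frac1{100}.$$

*Proof.* Lemma 2.1.1 gives $|S|\ge r$, and Lemma 1.3.1 gives $|S|\ge2\ell$. Thus $k=\lceil|S|/\ell\rceil$ satisfies
$$2\le k\le2r,\qquad k\le\frac{3|S|}{2\ell},\qquad\frac nk\le2\ell^2.$$
By Theorem 2.1.2, at most $e^{5Lk}$ members of $\mathcal S_r$ have a given value of $k$. Each contributes at most $e^{-6Lk}$. The sum is therefore at most $\sum_{k\ge2}e^{-3k}<1/100$. □

## 2.2 Sufficient condition for injectivity

Small supports are the hardest to meet by random sampling, but Corollary 2.1.3 shows that they are also rare. Haviv and Regev [8] use a union bound of this form for Fourier-sparse Boolean functions on $\mathbb F_2^n$. Their count uses Parseval's identity and the finitely many available frequencies and values. Here both vary continuously, and Theorem 2.1.2 takes its place.

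We apply the corollary twice, first to choose the vertices and then to choose the edges.

**Proposition 2.2.1.** *For each $r\in\mathbb N$ there is a set $V_r\subset\{0,\dots,2r\ell-1\}$ with $|V_r|\le4\theta r\ell$ such that*
$$|V_r\cap S|\ge\frac{\theta|S|}2\ge\frac{\theta r}2\qquad\text{for all }S\in\mathcal S_r.$$

*Proof.* If $\theta=1$, take all points. Otherwise keep each point independently with probability $\theta=72\lambda$.

By Chernoff's inequality, a given $S$ retains fewer than $\theta|S|/2$ points with probability at most $e^{-\theta|S|/8}=e^{-9\lambda|S|}$. These probabilities sum to less than $1/100$. By Markov's inequality, the size bound fails with probability at most $1/2$. Hence some outcome has both properties. □

**Theorem 2.2.2.** *There is an absolute constant $C$ such that, for all $s\in\mathbb N$ and $0<\varepsilon<1$,*
$$M(s,\varepsilon)\le\min\Big\{4s^2,\ C\,\frac s\varepsilon\ln\frac2\varepsilon\Big\}.$$
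*A graph satisfying this bound can be chosen with its vertices among $4s\lceil1/\varepsilon\rceil$ consecutive lattice points.*

*Proof.* By Lemma 1.3.1, the complete graph on $\{0,\dots,2s-1\}$ satisfies Lemma 1.3.3 with $b=1$. It uses $4s^2$ intensities.

For the second bound, take $V=V_{2s}$ and $b=\theta s$. Condition (i) of Lemma 1.3.3 holds by Proposition 2.2.1. Join each pair of vertices independently with probability $\eta=\min\{1,222/b\}$. If $\eta=1$, condition (ii) is automatic.

Suppose $\eta<1$. Fix $S\in\mathcal S_{2s}$ and let $w=|V\cap S|$. By (2.3), $w\ge\theta|S|/2\ge\lambda|S|/4$. A partition of $V\cap S$ into two sets of size at least $b/3$ has at least $(b/3)(w/2)$ crossing pairs. The probability that some such partition is crossed by no edge is at most
$$2^we^{-\eta bw/6}=2^we^{-37w}\le e^{-36w}\le e^{-9\lambda|S|}.$$
By Corollary 2.1.3, condition (ii) holds with probability greater than $99/100$.

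In either case, Markov's inequality gives $|E|\le\eta|V|^2$ with probability at least $1/2$. So some graph gives phase retrieval and satisfies
$$|V|\le8\theta s\ell,\qquad|E|\le\frac{222}{\theta s}(8\theta s\ell)^2=14208\,\theta s\ell^2.$$
By (2.3), $|V|+2|E|$ is at most an absolute constant times $s\ell L\le10\,\frac s\varepsilon\ln\frac2\varepsilon$. □

# 3 Lower bounds

## 3.1 Necessary condition for injectivity

We test a graph on measures whose lattice samples are $s$-periodic. High frequencies give no advantage for these measures, because only their residues modulo $s$ matter.

Let $k=\lceil\varepsilon s\rceil$ and $\xi=e^{-2\pi i/s}$. Let $\mathcal C$ be the span of the sequences $x\mapsto\xi^{jx}$ with $0\le j\le s-k$. This space is a complex Reed–Solomon code of dimension $s-k+1$. Since $(s-k)/s\le1-\varepsilon$, it is contained in $\mathcal E_s$.

For every $k$-set $A\subset\mathbb Z_s$, the sequence
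$$F_A(x)=\prod_{a\in\mathbb Z_s\setminus A}(\xi^x-\xi^a)$$
belongs to $\mathcal C$. Its support consists exactly of the integers with residue in $A$.

**Lemma 3.1.1.** *Suppose $\Gamma$ gives phase retrieval. Let $H$ be the simple graph on $\mathbb Z_s$ obtained by reducing the edges of $\Gamma$ modulo $s$ and deleting loops and repetitions. Then every two disjoint $k$-sets are joined by an edge of $H$.*

*Proof.* For disjoint $k$-sets $A$ and $B$, apply Lemma 1.3.2 to $F_A$ and $F_B$. □

The next lemma is a version of the counting argument of Kővári, Sós and Turán [10]. See Radhakrishnan and Ta-Shma [13] for the corresponding bound on dispersers.

**Lemma 3.1.2.** *Let $H$ be a simple graph with $n$ vertices and $m$ edges, and let $1\le k\le n/2$. If every two disjoint $k$-sets are joined by an edge, then*
$$n+4m\ge\frac14\min\Big\{n^2,\ \frac{n^2}k\ln\frac n{2k}\Big\}.$$

*Proof.* Put $u=1+4m/n$. We may assume $u\le n/4$. At least $n/2$ vertices have a closed neighborhood of size at most $u$. A uniformly random $k$-set $A$ misses any one such neighborhood with probability at least
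$$\prod_{i=0}^{k-1}\Big(1-\frac u{n-i}\Big)\ge\Big(1-\frac{2u}n\Big)^k\ge e^{-4uk/n}.$$
By hypothesis, for every $A$ there are fewer than $k$ vertices whose closed neighborhoods miss $A$. Taking expectations gives $\frac n2e^{-4uk/n}<k$. Hence $u>\frac n{4k}\ln\frac n{2k}$, and $nu=n+4m$. □

**Theorem 3.1.3.** *For all $s\in\mathbb N$ and $0<\varepsilon<1$,*
$$M(s,\varepsilon)\ge\frac1{64}\min\Big\{s^2,\ \frac s\varepsilon\ln\frac2\varepsilon\Big\}.$$
*If $\varepsilon\le1/s$, then $M(s,\varepsilon)\ge s^2$.*

*Proof.* Let $\Gamma$ give phase retrieval, and put $M=|V|+2|E|$. Recall that $|V|\ge s$.

If $\varepsilon\le1/s$, then $k=1$, and the graph $H$ of Lemma 3.1.1 is complete. Thus $M\ge s+2\binom s2=s^2$.

If $\varepsilon>1/8$, then $\frac1\varepsilon\ln\frac2\varepsilon<64$, and the claim follows from $M\ge s$.

It remains to treat $1/s<\varepsilon\le1/8$. Here $k<2\varepsilon s\le s/4$ and $\ln\frac1{4\varepsilon}\ge\frac14\ln\frac2\varepsilon$. Lemmas 3.1.1 and 3.1.2 give
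$$2M\ge s+4|E|\ge\frac14\min\Big\{s^2,\frac s{2\varepsilon}\ln\frac1{4\varepsilon}\Big\}\ge\frac1{32}\min\Big\{s^2,\frac s\varepsilon\ln\frac2\varepsilon\Big\}.\qquad\square$$

**Remark.** The proofs of $s^2\le M\le4s^2$ apply unchanged to measures supported anywhere on the circle $\mathbb R/h^{-1}\mathbb Z$. On the circle, no graph improves on the complete graph on $2s$ consecutive frequencies by more than a factor of four.

## 3.2 Interference among more than two samples

The superlinear growth does not depend on the particular differences in (1.1).

**Proposition 3.2.1.** *Let $\varphi_1,\dots,\varphi_M$ be linear functionals, each a combination of at most $d$ lattice samples. If the numbers $|\varphi_i(F)|^2$ determine every $F\in\mathcal E_s$ up to a unimodular factor, then*
$$M\ge\frac{s(s-k)}{dk},\qquad\text{where }k=\lceil\varepsilon s\rceil.$$

*Proof.* Each functional uses at most $d$ residue classes modulo $s$. Let $A$ consist of the $k$ least used classes. At most $Mdk/s$ functionals use a class in $A$, and all other functionals annihilate $F_A$.

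If $Mdk/s<s-k$, the functionals that use $A$ have a common kernel of dimension at least two in $\mathcal C$. Choose $Q$ in this kernel linearly independent of $F_A$. Every functional annihilates $F_A$ or $Q$. So $F_A+Q$ and $F_A-Q$ have the same intensities but are not proportional. □

# 4 Extensions

## 4.1 Application to measures in several variables

The crystallographic model mentioned in [1] has its atoms in $[0,\Lambda]^3$. Define $M_D(s,\varepsilon)$ as before, for measures with at most $s$ atoms in $[0,\Lambda]^D$ and for $V\subset h\mathbb Z^D$. The endpoints of each edge may be ordered arbitrarily. Lemmas 1.3.2 and 1.3.3 hold with the same proofs.

We sample on a union of boxes of equal volume, in the manner of a hyperbolic cross. Compare the sampling sets of Diederichs, Kolountzakis and Papageorgiou [7] for recovery with known phases.

Call a set $V\subset\mathbb Z$ *$(r,b)$-good* if every nonzero member of the one-variable class $\mathcal E_r$ is nonzero at $b$ or more points of $V$.

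**Lemma 4.1.1.** *Let $F:\mathbb Z^D\to\mathbb C$ be the sample sequence of a nonzero measure with at most $r$ atoms in $[0,\Lambda]^D$. There are positive integers $r_1,\dots,r_D$ with $\prod r_i\le r$ that have the following property. Whenever $U_i$ is $(r_i,b_i)$-good for each $i$, the sequence $F$ is nonzero at $\prod b_i$ or more points of $\prod U_i$.*

*Proof.* We use induction on $D$, the case $D=1$ being the definition. Grouping the atoms by their first coordinate gives
$$F(x_1,x')=\sum_{j=1}^{r_1}e^{-2\pi i\tau_jx_1}F_j(x'),$$
where the $\tau_j$ are distinct and each $F_j$ comes from a nonzero measure. Some $F_j$ has at most $r/r_1$ atoms. Apply the induction hypothesis to it.

For each $x'$ with $F_j(x')\ne0$, the sequence $F(\cdot,x')$ is a nonzero member of $\mathcal E_{r_1}$. It is therefore nonzero at $b_1$ or more points of $U_1$. □

**Theorem 4.1.2.** *For each $D\ge2$ there is a constant $C_D$ such that, for all $s\in\mathbb N$ and $0<\varepsilon<1$,*
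$$32^{-D}\min\{s^2,s\varepsilon^{-D}\}\ \le\ M_D(s,\varepsilon)\ \le\ C_D\min\{s^2,s\varepsilon^{-D}\}\,\big(\ln(2s)\big)^{3D-1}.$$

*Proof.* **Upper bound.** Let $a=\lceil\log_2(2s)\rceil+D$, so that $2^a\le2^{D+2}s$. There are at most $J=(a+1)^{D-1}$ tuples $(a_1,\dots,a_D)$ of nonnegative integers with sum $a$. Whenever $\prod r_i\le2s$, one of these tuples satisfies $2^{a_i}\ge r_i$ for all $i$.

First let $V$ be the union, over these tuples, of the boxes $\prod_i\{0,\dots,2^{a_i}-1\}$. By Lemmas 1.3.1 and 4.1.1, the complete graph on $V$ satisfies Lemma 1.3.3 with $b=1$. It uses $|V|^2\le J^24^a$ intensities. This settles the case $\varepsilon^{-D}>s$.

Now suppose $\varepsilon^{-D}\le s$, so that $L=O(\ln(2s))$. Let $V$ be the union of the products $\prod_iV_{2^{a_i}}$ of the sets from Proposition 2.2.1. By Lemma 4.1.1, condition (i) of Lemma 1.3.3 holds with
$$b=(\theta/2)^D2^a,\qquad\text{and we have}\qquad|V|\le J(4\theta\ell)^D2^a.$$

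Join pairs of vertices independently with probability $\eta=\min\{1,12\ln(3|V|)/b\}$, and put $u=\lceil b/3\rceil$. If $\eta<1$, the probability that some two disjoint $u$-sets are not joined is at most
$$|V|^{2u}e^{-\eta u^2}\le|V|^{2u}(3|V|)^{-4u}\le\frac1{81}.$$
If $\eta=1$, this probability is zero. By Markov's inequality, some graph therefore satisfies condition (ii) and
$$|E|\le\eta|V|^2\le12J^2(32\theta\ell^2)^D2^a\ln(3|V|).$$
Since $\theta\ell\le72L$ and $\ell\le2/\varepsilon$, both $|V|$ and $|E|$ are $O_D\big(s\varepsilon^{-D}(\ln(2s))^{3D-1}\big)$.

**Lower bound.** Let $\Gamma$ give phase retrieval. Put $M=|V|+2|E|$, $m=\lfloor s^{1/D}\rfloor$ and $k=\lceil\varepsilon m\rceil$. We claim that
$$M\ge\frac{m^{2D}}{(4k)^D}.\tag{4.1}$$
This suffices, because $k\le2\max\{1,\varepsilon m\}$ and $m^D\ge2^{-D}s$. If $2k-1>m$, then (4.1) follows from $M\ge s\ge m^D$. So assume $2k-1\le m$.

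Let $\mathcal C_D$ be the span of the sequences $e^{-2\pi i\langle j,x\rangle/m}$ with $j\in\{0,\dots,m-k\}^D$. Its members come from measures with at most $s$ atoms in $[0,\Lambda]^D$, and we regard them as functions on $\mathbb Z_m^D$.

Consider a product $A=\prod A_i$ of $(2k-1)$-subsets of $\mathbb Z_m$. In one variable, vanishing outside $A_i$ imposes $m-2k+1$ conditions on a space of dimension $m-k+1$. Taking tensor products, the members of $\mathcal C_D$ supported in $A$ form a space of dimension at least $k^D$.

Let $\mathcal P\subset\mathbb Z_m^D\times\mathbb Z_m^D$ consist of the diagonal and both orientations of the edges of $\Gamma$, reduced modulo $m$. Then $|\mathcal P|\le m^D+2|E|\le M$. Choose two product sets $A,B$ as above, independently and uniformly at random. If (4.1) fails, then
$$\mathbb E\,|\mathcal P\cap(A\times B)|\le M(2k/m)^{2D}<k^D.$$

Fix $A,B$ for which this intersection has fewer than $k^D$ pairs. Some nonzero $P\in\mathcal C_D$ is supported in $A$ and vanishes at the first entries of all these pairs. Take any nonzero $Q\in\mathcal C_D$ supported in $B$. The supports of $P$ and $Q$ are disjoint and are joined by no edge. This contradicts Lemma 1.3.2. □

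## 4.2 Conclusion and future work

On a lattice, the linear measurement count of [1, 5] extends to every fixed value $h\Lambda<1$. As $\varepsilon=1-h\Lambda$ decreases, the optimal number of intensities per atom grows like $\varepsilon^{-1}\ln(2/\varepsilon)$ until it reaches order $s$.

Three questions remain open. The constant in Theorem 2.2.2 is large, and we do not know the asymptotic constant even on the circle, where $M/s^2$ lies between $1$ and $4$. Our sparse graphs are random, and an explicit family of the same order would be useful. Finally, for $D\ge2$ we have not determined the logarithmic factor in Theorem 4.1.2.
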